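# Scaling Down the Weight Condition of Distributed Model Predictive Control Makes Consensus Undecidable on Bipartite and Ring Topologies

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bian, Du, Hu, and Liu proved that a distributed model predictive control (DMPC) scheme for identical linear agents achieves leader-following consensus if its self-deviation weights meet an explicit lower bound. This paper shows that, on undirected bipartite graphs with at least one link and on directed rings, setting the weights to any fixed fraction $\alpha<1$ of that bound makes consensus undecidable. The graph, the weights, the input box, the horizon, and the (large) state and input dimensions are all fixed. Only the rational multi-input agent model $(A,B)$ varies, and $A$ can be taken nilpotent. Two followers suffice. In the same setting, local asymptotic stability is undecidable, and the settling time of the stable instances has no computable bound.

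## I. Introduction

In a widely used class of DMPC schemes, agents exchange assumed trajectories and then optimize in parallel [2]. Stability is obtained by penalizing each agent for departing from the trajectory it announced. Sufficient conditions on this self-deviation weight were given for vehicle platoons in [3] and for unidirectional topologies in [4]. Bian et al. [1] treated general linear agents on any graph with a spanning tree rooted at the leader. They proved consensus under the condition
$$F_i\ \ge\ |\mathbb O_i|\sum_{j\in\mathbb O_i}G_j, \tag{1}$$
where $F_i$ and $G_i$ are the self- and neighbor-deviation weights and $\mathbb O_i$ is the out-neighbor set of agent $i$. A counterpart for scalar weights and arbitrary norms was later obtained in [5]. These weight conditions do not involve the agent model. One may therefore hope to use the model to sharpen (1) into a necessary and sufficient test. This paper shows that no such test exists.

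Stability is known to be undecidable for piecewise affine systems [7] and saturated linear systems [8]. The closest earlier result is due to Löfberg [6], who proved that global asymptotic stability of constrained linear MPC is undecidable. That theorem concerns a single controller with a quadratic cost. It does not cover the scheme of [1], whose terminal equality constraint makes an isolated follower converge. Moreover, a strictly convex quadratic MPC law is linear near an equilibrium interior to its constraints, so its local stability is an eigenvalue test. In the present paper undecidability is caused by the exchange of trajectories, and it occurs arbitrarily close to consensus.

The contributions, all for identity input and neighbor-deviation weights and for $F_i$ a multiple of the identity, are as follows.

1) On undirected bipartite graphs with at least one link and on directed rings, consensus is undecidable when $F_i$ equals $\alpha$ times the right side of (1), for every $\alpha\in[0,1)$. For $\alpha\ge1$ it always holds by [1]. Undecidability also holds on every graph with a directed cycle if $F_i<G_i$ for all $i$. The dimensions and the horizon are fixed but large.

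2) Compared with [6], undecidability is obtained in the presence of a stabilizing terminal constraint, and for local as well as global stability. The agents used would reach consensus in finite time if left uncontrolled.

The reduction starts from Hooper's theorem [9], as in [7][8], and uses standard encodings of Turing machines [10][12]. Realizing piecewise affine maps by parametric optimization is also known [11]. The new step is to make the cost of [1] sustain such a computation, while keeping track of every closed-loop trajectory.

Section II states the problem, and Section III constructs the agents. Section IV analyzes the closed loop, Section V treats specific topologies, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_P=\sqrt{x^TPx}$, and $\mathbb F=\{1,\dots,N\}$. The first coordinate vector of any dimension is $e$. The function $\sigma(y)=\min\{1,\max\{0,y\}\}$ acts entrywise. For $y\in\mathbb R$, $\langle y\rangle$ is the closed interval with endpoints $0$ and $y$, and $\Pi_y$ is the projection onto it.

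## II. Problem Formulation

### A. Agents and communication topology

The followers and the leader obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\quad i\in\mathbb F,\qquad x_0(t+1)=Ax_0(t),$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb U=[-1,1]^m$. The follower graph has no self-loops, and $\mathbb N_i,\mathbb O_i\subseteq\mathbb F$ are its in- and out-neighbor sets. The set $\mathbb I_i$ is $\mathbb N_i\cup\{0\}$ if agent $i$ hears the leader, and $\mathbb N_i$ otherwise.

*Assumption 1:* Every follower is reachable from the leader.

### B. DMPC controller

We recall the controller of [1]. At time $t$, agent $i$ has an assumed input sequence $u_i^a(k|t)\in\mathbb U$, $0\le k<N_p$. It generates the assumed states $x_i^a(k|t)$ from $x_i(t)$. The leader announces its true trajectory. Agent $i$ minimizes
$$\sum_{k=0}^{N_p-1}\Big(\|u_i^p(k|t)\|_{R_i}+\|x_i^p(k|t)-x_i^a(k|t)\|_{F_i}+\sum_{j\in\mathbb I_i}\|x_i^p(k|t)-x_j^a(k|t)\|_{G_i}\Big) \tag{2}$$
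over trajectories from $x_i(t)$ with inputs in $\mathbb U$, subject to $x_i^p(N_p|t)=x_i^a(N_p|t)$.

The first optimal input is applied. The next assumed sequence consists of the remaining optimal inputs followed by
$$\frac{1}{|\mathbb I_i|}K\sum_{j\in\mathbb I_i}\big(x_j^a(N_p|t)-x_i^a(N_p|t)\big).$$
Here $K=-(B^TPB+I)^{-1}B^TPA$, where, for parameters $Q>0$ and $\delta\in(0,1)$, the matrix $P>0$ solves
$$P=A^TPA-(1-\delta^2)A^TPB(B^TPB+I)^{-1}B^TPA+Q. \tag{3}$$

Throughout the paper the weights are fixed as
$$R_i=I,\qquad G_i=I,\qquad F_i=\theta_i^2I,\quad \theta_i\ge0. \tag{4}$$
Condition (1) then reads $\theta_i\ge|\mathbb O_i|$.

A rational pair $(A,B)$ is *admissible* if it is controllable, $A$ is nilpotent, and some rational $P,Q>0$ satisfy
$$B^TPA=0,\qquad P=A^TPA+Q.$$
We use this $Q$ in (3), so that $K=0$ for every $\delta$. The assumed trajectory is then always feasible, and the assumed terminal errors vanish after finitely many steps. Restricting attention to admissible pairs only strengthens an undecidability result.

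### C. Decision problem

An *initialization* consists of the initial states and the assumed inputs at time $0$. Its *size* is the largest of the numbers $\|x_i(0)-x_0(0)\|$ and $\|u_i^a(k|0)\|$. A *run* is a closed-loop trajectory, with any choice among minimizers. It *achieves consensus* if $x_i(t)-x_0(t)\to0$ for all $i$.

We ask whether every run achieves consensus. Subtracting the leader's trajectory changes neither the cost nor the constraints, so we take $x_0\equiv0$.

*Lemma 1 ([1, Theorem 3], specialized):* Suppose that Assumption 1 holds, $(A,B)$ is admissible, and $\theta_i\ge|\mathbb O_i|$ for all $i$. Then every run achieves consensus.

We study weights that satisfy the following assumption instead. Section V verifies it for the topologies named in the introduction.

*Assumption 2:* There are an integer $q\ge2$, a nonempty set $\mathbb S\subseteq\mathbb F$, and a map $\varphi:\mathbb S\to\mathbb Z_q$ such that, for every $i\in\mathbb S$,
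$$\varphi(j)=\varphi(i)-1\ \text{ for all } j\in\mathbb N_i\cap\mathbb S,\qquad \theta_i<\kappa_i:=|\mathbb N_i\cap\mathbb S|.$$

Fix an integer $\nu\ge\max_i(\theta_i+|\mathbb I_i|)$.

## III. Agent Design

We first describe the computation to be performed. We then design a pattern of trajectory revisions that pays for it, and finally combine the two in one pair $(A,B)$.

### A. Saturated network design

A *network of size $d$* is a rational $(d+1)\times(d+1)$ matrix $W$ with rows $W_0,\dots,W_d$. Its trajectories are given by
$$\bar v_k(t+1)=\sigma\big(W_k[1;\bar v(t)]\big),\quad k=1,\dots,d,\qquad \bar v(0)\in[0,1]^d .$$
A trajectory *passes at time $t$* if $W_0[1;\bar v(t)]\ge1$. It *survives* if it passes at all $t\ge0$.

*Lemma 2 [9]:* It is undecidable whether a given deterministic Turing machine has an immortal configuration, that is, a state and an arbitrary infinite tape from which it never halts.

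*Lemma 3:* From a Turing machine one can compute a network of size $d=597$ that has a surviving trajectory if and only if the machine has an immortal configuration.

*Proof:* Call a point immortal for a partial map if all its iterates are defined.

*Step 1: a planar map.* This step is standard [7][12]. Number the states and the symbols from $0$, and let $\beta$ be twice the number of symbols. Encode a half-tape $a_0a_1\cdots$ by
$$\sum_{k\ge0}2a_k\beta^{-k}\in[2a_0,2a_0+1].$$
Encode a configuration with state $s$ by the point (left code, $2\beta s\,+$ right code), where the right half begins with the scanned symbol.

Each nonhalting combination $j$ of a state $s$ and leading symbols $a_-,a_+$ gives a square $o_j+[0,1]^2$ with $o_j=(2a_-,\,2\beta s+2a_+)$. The $o_j$ are distinct and have even entries. If the machine writes $a'$ and enters state $s'$, its step on this square is $y\mapsto M_j(y-o_j)+o_j'$, where

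- for a right move, $M_j=\mathrm{diag}\{1/\beta,\beta\}$ and $o_j'=(2a'+2a_-/\beta,\ 2\beta s')$;
- for a left move, $M_j=\mathrm{diag}\{\beta,1/\beta\}$ and $o_j'=(0,\ 2\beta s'+2a_-+2a'/\beta)$.

An immortal configuration thus gives an immortal point.

Conversely, decode any point of a square by expanding each entry $\rho\in[0,1]$ of $y-o_j$. If $\beta\rho\in[2a,2a+1]$ for a symbol $a$, output $a$ and continue with $\beta\rho-2a$. Otherwise output zeros forever. By the formulas above, decoding commutes with one step whenever the image lies in a square. Hence an immortal point gives an immortal configuration.

*Step 2: a fixed number of pieces.* Add a flag $g\in\{0,1\}$ and consider eleven instructions acting on $(y,g)$, with $y\in[-\vartheta,\vartheta]^2$.

- Eight *translations* each add $\pm1/\beta$ to one entry of $y$ if $g$ has a prescribed value, and otherwise do nothing.
- Two *tests* each apply one of the matrices $\mathrm{diag}\{\beta,1/\beta\}^{\pm1}$ and set $g=1$ if $g=0$ and $y\in[0,1]^2$, and otherwise do nothing. For $g=0$ they are defined only when both entries of $y$ lie in $[-\vartheta,-1]\cup[0,1]\cup[2,\vartheta]$.
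- One *reset* is defined only for $g=1$ and sets $g=0$.

Form the following program. For each $j$ in turn, translate by $-o_j$ if $g=0$ and by $-o_j'$ if $g=1$, apply the test with matrix $M_j$, and translate by $o_j$ if $g=0$ and by $o_j'$ if $g=1$. End with the reset. Choose an integer $\vartheta\ge2$ bounding all intermediate values for starting points in the squares.

From $(y,0)$, the program computes the planar map if $y$ lies in a square. Otherwise the flag is never raised and the program cannot be completed.

Number the instructions $0,\dots,10$. Let the program be $\iota_1,\dots,\iota_T$, and put $\pi_0=\sum_k2\iota_k22^{-k}$. Add two coordinates $\pi,\omega$. When $22\pi\in[2\iota,2\iota+1]$ and $\omega\in[0,T]$, execute instruction $\iota$. At the same time replace $(\pi,\omega)$ by $(\pi_0,0)$ if $\iota$ is the reset, and by $(22\pi-2\iota,\ \omega+1)$ otherwise.

This defines a partial map $f$ of $\mathbb R^5$. It is given by rational affine maps $f_j$ on $8\cdot2+2\cdot10+1=37$ disjoint compact boxes. Because of $\omega$, every infinite orbit executes a reset, after which it repeats the program. So $f$ has an immortal point exactly when the planar map does.

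*Step 3: the network.* Rescale so that the boxes and their images lie in $[0,1]^5$. For the box $\prod_k[l_{jk},l'_{jk}]$, define
$$\rho_j(z)=\sum_{k=1}^5\big(\sigma(l_{jk}-z_k)+\sigma(z_k-l'_{jk})\big),$$
which vanishes exactly on that box. The boxes are separated by rational gaps. We can therefore compute $M$ such that the sets $\{\rho_j<1/M\}$ are disjoint and, on all other boxes, every entry of $f_j$ is at most $M\rho_j$.

The first layer of the network computes $\sigma(z)$ and the $370$ summands of the $\rho_j$. From these, the second layer computes the $37$ vectors $\sigma\big(f_j(\sigma(z))-M\rho_j(z)\mathbf 1\big)$ and the $37$ scalars $\sigma(1-M\rho_j(z))$. The argument $z(t)$ of the first layer is the sum of these vectors, and $W_0[1;\bar v(t)]$ is the sum of these scalars. The size is $375+222=597$.

A trajectory passes at time $t+2$ exactly when $z(t)$ lies in a box, and then $z(t+2)=f(z(t))$. Survival thus yields an immortal point. Conversely, load the first layer with the values computed from an immortal point, and the second with the values computed from the first. The resulting trajectory survives. ∎

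### B. Revision pattern design

Let $\chi(l)=1$ if $q$ divides $l$, and $\chi(l)=-1$ otherwise. For an integer $L\ge2$, put $\lambda=1-1/L$. For $p\in\mathbb Z_q$, define
$$X_p(0)=0,\qquad X_p(l)=2+\lambda^l\chi(l-p)\quad(1\le l\le L),\qquad X_p(l)=X_p(L)\quad(l>L).$$
Let $\Delta_p(l)=X_p(l+1)-X_p(l)$, so that $|\Delta_p(l)|\le3$.

An agent with $\varphi(i)=p$ will revise its prediction for any fixed future time through the values $X_p(0),X_p(1),\dots$. After the first revision, each one moves it almost to the value just announced by its in-neighbors in $\mathbb S$. The next lemma shows that this is profitable.

For $i\in\mathbb S$ and $p=\varphi(i)$, put
$$\Phi_i^0(b)=\sum_{l=0}^{L-1}\Big(\theta_i|b\Delta_p(l)|+\kappa_i|X_p(l)+b\Delta_p(l)-X_{p-1}(l)|+(|\mathbb I_i|-\kappa_i)|X_p(l)+b\Delta_p(l)|\Big).$$

*Lemma 4:* Under Assumption 2, for every $d$ there are $L$ and a rational $\zeta\in(0,1]$ such that
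$$\Phi_i^0(1+\zeta)-\Phi_i^0(1)\le-(d+3)\zeta\qquad\text{for all } i\in\mathbb S. \tag{5}$$

*Proof:* We bound the right derivative at $b=1$. Since $X_p(l+1)>0$, the third terms contribute $(|\mathbb I_i|-\kappa_i)X_p(L)\le3(|\mathbb I_i|-\kappa_i)$ in total.

Now consider the first two terms. The index $l=0$ contributes at most $3(\theta_i+\kappa_i)$. Indices $l\ge1$ with $\chi(l+1-p)=\chi(l-p)$ have $|\Delta_p(l)|\le1/L$, so together they contribute at most $\theta_i+\kappa_i$.

At least $\lfloor(L-1)/q\rfloor$ indices remain. For each of them, the numbers
$$\Delta_p(l)=\lambda^l(1+\lambda)\chi(l+1-p),\qquad X_p(l+1)-X_{p-1}(l)=-\lambda^l(1-\lambda)\chi(l+1-p)$$
have opposite signs. Such an index contributes $(\theta_i-\kappa_i)|\Delta_p(l)|$, and $|\Delta_p(l)|\ge\lambda^L\ge1/4$.

The derivative is therefore at most
$$4\nu-\tfrac14(\kappa_i-\theta_i)\lfloor(L-1)/q\rfloor,$$
which is below $-(d+3)$ for large $L$. Since $\Phi_i^0$ is piecewise linear, (5) holds for small $\zeta$. ∎

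### C. Agent dynamics design

Given a network $W$ of size $d$, take $L,\zeta$ from Lemma 4 and set
$$r=q(3d+5),\quad m=1+r+q(2d+3),\quad H=\max\{L,3r+1\},\quad n=mH,\quad N_p=H+1,$$
$$\Lambda=2\nu H,\qquad \varepsilon=\Big(1+\sum_{k,j}|W_{kj}|\Big)^{-1},\qquad \eta=\frac{\varepsilon\zeta}{10\,\nu H\Lambda n}. \tag{6}$$
The integers $n,m,N_p$ do not depend on the entries of $W$.

A *unit* is a group of $2d+3$ variables $(b,h,v_1,\dots,v_d,c_0,\dots,c_d)$. The vector $v$ will hold the network state at amplitude $b$. The vector $c$ will copy the previous $[b;v]$, and $h$ will record whether the network passes. To each unit we attach the $3d+5$ pairs of linear forms in Table I.

TABLE I. PAIRS OF LINEAR FORMS OF ONE UNIT

| $C$ | $E$ | Range |
|---|---|---|
| $b$ | $c_0$ | |
| $v_k$ | $c_k$ | $1\le k\le d$ |
| $b$ | $v_k$ | $1\le k\le d$ |
| $\Lambda b$ | $\Lambda h$ | |
| $\Lambda h$ | $\Lambda b$ | |
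| $\Lambda b$ | $\Lambda b$ | |
| $0$ | $\varepsilon(v_k-W_kc)$ | $1\le k\le d$ |
| $0$ | $\varepsilon(h-W_0c)$ | |

Let $z$ collect $q$ units indexed by $p\in\mathbb Z_q$, with amplitudes $b^p$. List all their pairs as $(C_az,E_az)$, $a=1,\dots,r$. Let $w=(w_0,s_1,\dots,s_r,z)\in\mathbb R^m$, and define row vectors $D_k$ by
$$D_{3a}w=s_a,\qquad D_{3a-1}w=C_az,\qquad D_{3a-2}w=-E_az,\qquad D_k=0\quad(k>3r).$$

The agent is the shift register $\xi(t)=[w(t-1);\dots;w(t-H)]$, where $w(t)$ is determined from the input by
$$u(t)=\Omega w(t)+e\sum_{k=1}^HD_kw(t-k),\qquad\Omega=\mathrm{diag}\{1,\eta,\dots,\eta\}. \tag{7}$$
Its state is $x=Z\xi$, where
$$Z=\eta I+e\gamma^T,\qquad\gamma^T\xi(t)=\sum_{k=1}^H\sum_{p\in\mathbb Z_q}\Delta_p(H-k)\,b^p(t-k). \tag{8}$$
Since $\gamma^Te=0$, the matrix $Z$ is invertible. This defines a rational pair $(A_W,B_W)$, shared by all agents.

*Lemma 5:* The pair $(A,B)=(A_W,B_W)$ is admissible, with $A^{2H}=0$ and computable $P,Q$.

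*Proof:* Since $\Omega$ is invertible, $w(t)$ can be assigned freely, which gives controllability.

If $u\equiv0$, all entries of $w(t)$ other than $w_0(t)$ vanish for $t\ge0$. No $D_k$ involves $w_0$, so $w(t)=0$ for $t\ge H$. Thus $A^{2H}=0$.

Since $D_H=0$, (7) expresses $u(t)$ as $Vx(t+1)$ for a rational matrix $V$. Hence $VA=0$ and $VB=I$. Let $P_0=\sum_{k\ge0}(A^k)^TA^k$ and
$$P=(I-BV)^TP_0(I-BV)+\tau V^TV .$$
Then $B^TPA=0$ and $A^TPA=P_0-I$. The quadratic form of $Q=P-A^TPA$ equals $\|x\|^2$ on $\ker V$. Therefore $P\ge Q>0$ for all sufficiently large integers $\tau$. ∎

## IV. Closed-Loop System Analysis

Assumptions 1 and 2 are in force throughout this section. We first determine the minimizers for the agents $(A_W,B_W)$. We then treat networks without and with a surviving trajectory, and deduce undecidability.

### A. Optimal solution analysis

Call a time $t$ *regular* if every follower's assumed trajectory is the one with $w(t)=\dots=w(t+H)=0$. The successor of a regular time is regular. Every $t\ge2H+1$ is regular, because the assumed terminal states vanish from time $2H$ on.

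At a regular time, the terminal constraint says that $w(t+1)=\dots=w(t+H)=0$. The only decision variable is thus $w=w(t)$. Omitting the agent index, put
$$y^a(k|t)=\sum_{l\ge1}D_{k+l}w(t-l)\quad(k\ge0),\qquad y(k|t)=y^a(k|t)+D_kw\quad(k\ge1).$$
The assumed inputs are $e\,y^a(k|t)$, so
$$Y(t):=\max_{k\ge0}|y^a(k|t)|\le1 .$$
The predicted inputs are $u^p(0|t)=\Omega w+e\,y^a(0|t)$ and $u^p(k|t)=e\,y(k|t)$ for $k\ge1$. At the chosen minimizer,
$$y^a(k|t+1)=y(k+1|t). \tag{9}$$

Up to a constant, the cost (2) is
$$\sum_{k=1}^H|y(k|t)|+\|u^p(0|t)\|+\Phi_i(w), \tag{10}$$
where the convex function $\Phi_i$ collects the state terms of stages $1,\dots,H$.

These terms have total weight at most $\nu H$, and $(\nu H+1)\eta\le\varepsilon/2$. By (8), an increment $\tilde w$ with $\tilde w_0=0$ therefore changes the sum of the last two terms of (10) by at most
$$3\nu H\sum_p|\tilde b^p|+\tfrac\varepsilon2\|\tilde w\|_1. \tag{11}$$
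An increment of $w_0$ alone changes $\Phi_i$ by at most $|\tilde w_0|/2$.

Call a regular time *clean* if, for every follower and every $a$,
$$y^a(3a-1|t)=0,\qquad y^a(3a-2|t)=C_az(t-1).$$

*Theorem 1:* In every run, all times $t\ge2H+3$ are clean, and the successor of a clean time is clean. At a clean time, every unit of every follower satisfies
$$c=[b^-;v^-],\qquad v_k=\Pi_{b^-}(W_kc),\qquad h=\Pi_{b^-}(W_0c),\qquad b\in\langle b^-\rangle\cap\langle h^-\rangle, \tag{12}$$
where the superscript $-$ refers to time $t-1$. Moreover,
$$Y(t+1)\le\max_a|C_az(t-1)|\le Y(t),\qquad\|w(t)\|_\infty\le2Y(t). \tag{13}$$

*Proof: Step 1: the variables $s_a$.* At a regular time, replace $s_a$ in a minimizer by $-y^a(3a|t)$. This is feasible because $Y(t)\le1$. It lowers the first term of (10) by $|y(3a|t)|$ and, by (11), raises the rest by at most half as much. Hence every minimizer has $y(3a|t)=0$.

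By (9),
$$y^a(3a-1|t+1)=0,\qquad y^a(3a-2|t+1)=C_az(t)+y^a(3a-1|t).$$
This proves the assertions about clean times.

*Step 2: feasibility of (12).* Let $t$ be clean, and put $\bar Y=\max_a|C_az^-|\le Y(t)$. By Table I, each unit has $|b^-|,|h^-|\le\bar Y/\Lambda$ and $|v_k^-|\le\bar Y$.

Suppose that a unit satisfies (12). Then $b,h,v_k\in\langle b^-\rangle$ and $b\in\langle h^-\rangle$. Going through Table I, and using the definition of $\varepsilon$ in the last two rows, we find that the variables of the unit and its inputs
$$y(3a-1|t)=C_az,\qquad y(3a-2|t)=C_az^--E_az$$
all have magnitude at most $\bar Y$. Replacing one unit of a feasible $w$ by any solution of (12) therefore preserves feasibility.

*Step 3: optimality of (12).* Write
$$\psi(y;y')=|y|+|y'-y|=|y'|+2\,\mathrm{dist}(y,\langle y'\rangle).$$
One unit contributes the following amount to the first term of (10):
$$\begin{aligned}\Psi={}&(d+1)|b|+\Lambda\psi(b;b^-)+\Lambda\psi(b;h^-)+\|c-[b^-;v^-]\|_1\\&+\sum_{k=1}^d\big(\psi(v_k;b^-)+\varepsilon|v_k-W_kc|\big)+\Lambda\psi(h;b^-)+\varepsilon|h-W_0c| .\end{aligned} \tag{14}$$
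Let $(\hat b,\hat h,\hat v,\hat c)$ be the solution of (12) in which $\hat b$ is the projection of $b$ onto $\langle b^-\rangle\cap\langle h^-\rangle$. Let $\hat\Psi$ be its value of (14).

The terms involving $b$ exceed their values at $\hat b$ by at least $2\Lambda|b-\hat b|$.

Replacing $c$ by $\hat c$ in all the expressions $W_kc$ changes (14) by at most $(1-\varepsilon)\|c-\hat c\|_1$. After this replacement, the terms involving $v_k$ form a convex piecewise linear function. It is minimized at $\hat v_k$, and all its slopes have magnitude at least $\varepsilon$. The same holds for $h$. Hence
$$\Psi-\hat\Psi\ge2\Lambda|b-\hat b|+\varepsilon\big(|h-\hat h|+\|v-\hat v\|_1+\|c-\hat c\|_1\big).$$

Since $2\Lambda\ge3\nu H+\varepsilon$, this saving exceeds (11) unless the two points coincide. Together with Step 2, this proves (12). Step 2 and (9) then give the first part of (13).

*Step 4: the variable $w_0$.* Write $w=(w_0,w')$. By Steps 1–3, $\|w'\|_\infty\le Y(t)$. Put $\upsilon=w_0+y^a(0|t)$ and compare the minimizer with the feasible choice $\upsilon=0$. This gives
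$$|\upsilon|\le\|u^p(0|t)\|\le\eta\|w'\|+|\upsilon|/2 .$$
Thus $|\upsilon|\le2\eta\sqrt m\,Y(t)\le Y(t)$, and $|w_0|\le2Y(t)$. ∎

*Remark 1:* The relations (12) hold whatever the neighbors announce. Within a unit, the neighbors influence only how much of the amplitude $b$ is kept. This is what allows all runs to be analyzed.

### B. Consensus analysis

*Theorem 2:* There is a constant $C_W$ such that, in every run, $\sup_{i,t}\|x_i(t)\|$ is at most $C_W$ times the size of the initialization. If $W$ has no surviving trajectory, every run achieves consensus.

*Proof:* The optimal cost is at most the cost of the assumed trajectory, and it bounds the norms of the optimal inputs. During the first $2H+3$ steps, all states and inputs are therefore bounded by a constant times the initial size. From then on (13) applies. This proves the first claim.

Fix a unit of a follower. By (12), $b(t)\in\langle b(t-1)\rangle$ at clean times, so $b(t)$ has a limit $b_\infty$. Suppose that $b_\infty\ne0$. Since $b(t+1)\in\langle h(t)\rangle$ and $h(t)\in\langle b(t-1)\rangle$, we also have $h(t)\to b_\infty$.

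The sequence $\tilde v(t)=v(t)/b(t)$ is bounded, and its limit points lie in $[0,1]^d$. By (12),
$$\tilde v_k(t+1)=\frac{b(t)}{b(t+1)}\,\sigma\big(W_k[1;\tilde v(t)]\big),\qquad\sigma\big(W_0[1;\tilde v(t)]\big)=\frac{h(t+1)}{b(t)} .$$
Both fractions tend to $1$. By continuity, the network trajectory starting at any limit point of $\tilde v$ survives, a contradiction.

Hence all amplitudes tend to zero. Now (12) gives $z(t)\to0$, and (13) gives $w(t)\to0$. ∎

### C. Persistent disagreement analysis

*Theorem 3:* Let $\bar v$ be a trajectory of $W$ that passes at all integer times $0\le t\le t_1$, where $t_1\le\infty$. For each $\mu\in(0,1/\Lambda]$ there is an initialization, with all entries of the registers and assumed inputs bounded by $\Lambda\mu$, that has the following property. In every run from it, unit $\varphi(i)$ of each agent $i\in\mathbb S$ satisfies
$$b(t)=h(t)=\mu,\qquad v(t)=\mu\bar v(t+1),\qquad 0\le t\le t_1. \tag{15}$$

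*Proof:* Fill each register with $H$ copies of one vector $w$, defined as follows. In unit $\varphi(i)$ of an agent $i\in\mathbb S$, take $b=h=\mu$, $v=\mu\bar v(0)$, and $c=0$. Set all other units of all agents to zero. Take $w_0=s_r=0$ and $s_a=-(C_{a+1}-E_{a+1})z$ for $a<r$.

Downward induction gives $\sum_{k\ge3a}D_kw=0$. Hence
$$y^a(3a-1|0)=0,\qquad y^a(3a-2|0)=C_az,\qquad y^a(3a-3|0)=(C_a-E_a)z .$$
These numbers are bounded by $\Lambda\mu\le1$. We may thus take $u^a(k|0)=e\,y^a(k|0)$, which makes time $0$ clean. By Theorem 1, the zero units stay zero, and all register entries stay bounded by $2\Lambda\mu$.

Suppose that (15) holds before time $t\le t_1$, and fix $i\in\mathbb S$ with $p=\varphi(i)$. By (12), $v(t)$ and $h(t)$ are as claimed, and $b(t)\in[0,\mu]$.

Freeze every other entry of the minimizer and vary $b$. All $b\in[0,\mu]$ are feasible by Step 2 of Theorem 1. By (14), the cost on this interval equals, up to a constant,
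$$\Gamma(b)=(d+1)|b|+\|u^p(0|t)\|+\Phi_i .$$
We regard $\Gamma$ as a convex function on $\mathbb R$.

At stage $k=H-l$, the sum (8) telescopes, and $\gamma^T\xi$ equals

- $\mu X_p(l)+b\Delta_p(l)$ on the predicted trajectory of $i$;
- $\mu X_p(l)$ on the assumed trajectory of $i$;
- $\mu X_{p-1}(l)$ on the assumed trajectory of each $j\in\mathbb N_i\cap\mathbb S$;
- $0$ on the assumed trajectory of each other $j\in\mathbb I_i$.

Also $\big|\,\|Z\xi\|-|\gamma^T\xi|\,\big|\le\eta\|\xi\|$ for every $\xi$. For $b\in[0,2\mu]$, the difference of two registers has norm at most $4\Lambda\mu n$. On this interval, $\Phi_i$ therefore differs from $\mu\Phi_i^0(b/\mu)$ plus a constant by at most
$$4\nu H\Lambda n\eta\mu\le0.4\,\zeta\mu .$$

The term $\|u^p(0|t)\|$ is $\eta$-Lipschitz in $b$. Using (5), we obtain
$$\Gamma\big((1+\zeta)\mu\big)-\Gamma(\mu)\le\big((d+1)+\eta-(d+3)+0.8\big)\zeta\mu<0 .$$
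By convexity, $\Gamma$ is strictly decreasing on $[0,\mu]$. Hence $b(t)=\mu$. ∎

*Remark 2:* With $W_0=(1,0,\dots,0)$, Theorem 3 reproduces any rational saturated network, forever and arbitrarily close to consensus. For example, $\bar v_1^+=\sigma(2y)$ and $\bar v_2^+=\sigma(2y-1)$ with $y=\bar v_1-\bar v_2$ give the chaotic tent map.

### D. Undecidability analysis

*Theorem 4:* Fix a graph and weights (4) satisfying Assumptions 1 and 2. There are integers $n,m,N_p$ and an algorithm that converts any Turing machine into an admissible pair $(A,B)\in\mathbb Q^{n\times n}\times\mathbb Q^{n\times m}$ with the following properties at horizon $N_p$.

(a) If the machine has no immortal configuration, consensus is Lyapunov stable and every run achieves it.

(b) Otherwise, there are initializations of arbitrarily small size from which no run achieves consensus.

Consequently, for admissible pairs of these dimensions, it is undecidable whether every run achieves consensus. It is also undecidable whether consensus is locally asymptotically stable.

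*Proof:* Fix $L$ and $\zeta$ for $d=597$. This fixes $n,m,N_p$. Apply Lemma 3 and then the construction (6)–(8), which is admissible by Lemma 5.

Part (a) follows from Theorem 2. For (b), apply Theorem 3 with $t_1=\infty$ and arbitrarily small $\mu$. By (15), $\|x_i(t)\|\ge\mu/\|Z^{-1}\|$ for all $t$ and all $i\in\mathbb S$. The last two statements follow from Lemma 2. ∎

*Corollary 1:* In the setting of Theorem 4, no total computable integer-valued function $\tau(A,B,\epsilon)$ has the following property: whenever $(A,B)$ is admissible and all its runs achieve consensus, every run of initial size at most $1$ satisfies $\max_i\|x_i(t)\|\le\epsilon$ for all rational $\epsilon>0$ and all $t\ge\tau(A,B,\epsilon)$.

*Proof:* Suppose that such a function exists. Given $W$ of size $597$, compute a rational $\mu\in(0,1/\Lambda]$ for which the initializations of Theorem 3 have size at most $1$. Compute a positive rational $\epsilon<\mu/\|Z^{-1}\|$, and let $t_1=\tau(A_W,B_W,\epsilon)$.

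If some trajectory of $W$ passes at times $0,\dots,t_1$, Theorem 3 gives a run with $\|x_i(t_1+1)\|>\epsilon$. Then not all runs achieve consensus, so $W$ has a surviving trajectory by Theorem 2. The converse implication is immediate.

Whether some trajectory passes at times $0,\dots,t_1$ is decided by finitely many linear programs. This contradicts Lemmas 2 and 3. ∎

*Remark 3:* The input box enters the proofs only through feasibility checks. All results of this section therefore hold also for $\mathbb U=\mathbb R^m$.

## V. Applications to Common Cooperation Topologies

### A. Application 1: bidirectional chains, lattices, and rings

*Corollary 2:* Suppose that Assumption 1 holds and that the follower graph is undirected and bipartite with at least one link, or is a directed ring. Let $R_i=I$, $G_i=I$, and
$$F_i=\alpha\,|\mathbb O_i|\sum_{j\in\mathbb O_i}G_j .$$
If $\alpha\ge1$, every run achieves consensus for every admissible pair. If $0\le\alpha<1$, the conclusions of Theorem 4 and Corollary 1 hold.

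*Proof:* Here $\theta_i=\sqrt\alpha\,|\mathbb O_i|$, so the first statement is Lemma 1.

For a bipartite graph, let $\mathbb S$ be the set of non-isolated followers, let $q=2$, and let $\varphi$ be a two-coloring. For a ring, let $\mathbb S=\mathbb F$, let $q=N$, and let $\varphi$ be the position on the ring. In both cases $\kappa_i=|\mathbb O_i|\ge1$ on $\mathbb S$, so Assumption 2 holds for $\alpha<1$. ∎

This covers the bidirectional platoon topology, undirected trees, and rectangular lattices. The smallest case is two followers that hear each other, one of which also hears the leader.

### B. Application 2: arbitrary topologies with a cycle

*Corollary 3:* Suppose that Assumption 1 holds, the follower graph contains a directed cycle, and the weights (4) satisfy $\theta_i<1$ for all $i$. Then the conclusions of Theorem 4 and Corollary 1 hold.

*Proof:* Let $\mathbb S$ be the vertex set of a shortest directed cycle, $q$ its length, and $\varphi$ the position on it. Any further link within $\mathbb S$ would create a shorter cycle. Hence Assumption 2 holds with $\kappa_i=1$. ∎

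*Remark 4:* The constructed agents are not vehicle models. For $q=2$ they have $m=5987$ inputs, and the horizon used grows as $\alpha\uparrow1$. The results do not exclude an exact test for a particular low-order model, and they say nothing about weights that violate both (1) and Assumption 2.

## VI. Conclusion

On undirected bipartite graphs with at least one link and on directed rings, the weight condition of [1] marks a sharp transition under uniform scaling. At the stated weights, all admissible agents reach consensus. At any smaller multiple, consensus is undecidable for suitable fixed dimensions and horizon, both globally and locally. Model-dependent sufficient conditions can still be found in that range, but no decidable one can also be necessary.

It remains open whether undecidability persists for single-input agents, and what the smallest state dimension is at which it occurs.
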